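# Universal Centroid Sets for Bregman Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many candidate centers are needed to cluster a set $P\subseteq\mathbb{R}^d$ of $n$ points when the candidates must be chosen before the Bregman divergence is known. Ackermann and Blömer observed that $n^{dk}$ candidates contain optimal $k$-medians for every divergence. We show that approximation removes the dependence on $k$. One set of $(2d)^{\mathcal O(d)}(n/\epsilon)^d\log n$ points contains, for every subset of $P$, a center that is $(1+\epsilon)$-approximate for all Bregman divergences at once. No bound on curvature, spread, or distance from singularities is assumed. For fixed $d$ and $n^{-1/2}\le\epsilon\le 1/8$, the size is optimal up to a constant factor. Moreover, $\Omega(n^d\log n)$ candidates are needed for any constant approximation factor, even for one explicit divergence. As an application, for every Bregman divergence in the plane we compute in polynomial time $(1+\epsilon)k$ centers that cost no more than the best $k$ centers. With only $k$ centers, or in three dimensions with $1.36k$ centers, every constant-factor guarantee is NP-hard.

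## 1 Introduction

In center-based clustering, a data set is summarized by a few representatives, and each data point pays its dissimilarity to the closest one. The representatives range over a continuous space. Many algorithms therefore begin by replacing this space with a finite set of candidates. Local search, linear programming and union bounds then become available, at a price that depends on the number of candidates.

When the dissimilarity is a Bregman divergence, the best representative of a cluster is always its centroid [6]. Ackermann and Blömer [1, Corollary 2.1] combined this with the fact that optimal clusters are separated by hyperplanes. They obtained a set $\Gamma_P$ of at most $n^{dk}$ points that contains optimal $k$-medians of $P$. For their weak coresets they used a second candidate set, whose size depends on the divergence being *$\mu$-similar*, that is, within a factor $1/\mu$ of a quadratic form.

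The definition of $\Gamma_P$ does not mention the divergence, so one set serves all divergences. This suggests a question that does not seem to have been asked: *how small can such a universal set be if a factor $1+\epsilon$ may be lost?*

It is not evident that anything can be saved. Approximate candidate sets are normally built by rounding or sampling, and the error is bounded by a triangle inequality or a variance estimate. A general Bregman divergence offers neither, and an adversary who has seen the candidates can put all the curvature between them. Nevertheless, we show that in fixed dimension the answer is $\Theta((n/\epsilon)^d\log n)$, for all $k$ simultaneously.

**1.1 Related work.** Approximate centroid sets were introduced by Matoušek [19] for the squared Euclidean distance, where near-linear size suffices in fixed dimension. The sampling lemma of Inaba, Katoh and Imai [17] gives $n^{\mathcal O(1/\epsilon)}$ candidates in any dimension. Its extension in [3] gives $n^{\mathcal O(1/(\epsilon\mu))}$ candidates for $\mu$-similar divergences. The latter bound is preferable to ours in high dimension, but it says nothing as $\mu\to0$. For arbitrary divergences we know of no earlier bound that is polynomial in $n$ when $k$ is unbounded and $d\ge 2$ is fixed.

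Algorithms have been restricted in the same way. The survey [7] records that no approximation algorithm is known for general Bregman divergences. There are results for $\mu$-similar divergences [1, 3, 18], for the Kullback-Leibler divergence [11], and for $d=1$, where dynamic programming is exact [22]. Hardness results for fixed divergences appear in [2].

For Euclidean $k$-means in fixed dimension, local search gives a bicriteria scheme [5] and even a true approximation scheme [12, 15]. These analyses use the metric. Our application instead follows the analyses of geometric covering by Mustafa and Ray [20] and Chaplick et al. [10].

**1.2 Our results.** Let $\mathrm D_\phi$ be a Bregman divergence on a convex domain $\mathcal X\subseteq\mathbb R^d$, and let $P\subseteq\mathcal X$ have size $n>d$. Write
$$\mathrm{cost}(P,C)=\sum_{p\in P}\min_{c\in C}\mathrm D_\phi(p,c),$$
and let $opt_k(P)$ be the minimum over $C\subseteq\mathcal X$ with $|C|\le k$. We prove the following.

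- There is a set of $(2d)^{\mathcal O(d)}(n/\epsilon)^d\log n$ points that contains, for every $L\subseteq P$, a $(1+\epsilon)$-approximate 1-median of $L$ for all divergences at once (Theorem 3.1). Since every subset is served, the set also applies to clustering with capacities, outliers, or other constraints on the partition.
- For fixed $d$, this size is optimal in both $n$ and $\epsilon$ (Theorem 4.1). The bound $\Omega(n^d\log n)$ persists for every constant approximation factor, both when the divergence is known in advance and when only one $k\ge3$ has to be served (Theorem 4.2).
- For $d=2$ and any divergence, at most $(1+\epsilon)k$ centers of cost at most $opt_k(P)$ can be found in time $n^{\mathcal O(1/\epsilon^4)}$ (Theorem 5.1). Unless P = NP, neither the extra centers nor the restriction to the plane can be dropped (Theorem 5.2).

**1.3 Our techniques.** We first eliminate the divergence. A point is an $\alpha$-approximate 1-median of $L$ for all divergences exactly when it is a weighted centroid of $L$ with weights in $[1,\alpha]$. Such points form an *expectile region*, a notion from statistics [9]. Our task is thus to pierce the expectile regions of all subsets of $P$.

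The region of $L$ is governed by the zonotope generated by the vectors $(p,1)$, $p\in L$. Our main step shows that, up to a dilation depending only on $d$, these $2^n-1$ zonotopes fall into $\mathcal O(n^d\log n)$ classes. Random scaling, in the manner of Woodruff and Zhang [24] and the work of Andoni on which they build, replaces each zonotope by a parallelepiped spanned by $d+1$ scaled points. This leaves $n^{d+1}$ possibilities. We then fix $d-1$ of the generators and show that the remaining two can be chosen in only $\mathcal O(n\log n)$ essentially different ways. This step is an affine analogue of the well-separated pair decomposition [8].

## 2 Preliminaries

This section recalls the centroid property, describes the divergences used in our lower bounds, and characterizes the centers that are good for every divergence. Logarithms are binary unless written $\ln$, and $e_1,e_2,\dots$ are the unit vectors.

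**2.1 Bregman divergences.** For a strictly convex differentiable function $\phi$ on $\mathcal X$, let
$$\mathrm D_\phi(p,c)=\phi(p)-h_c(p),\qquad h_c(x)=\phi(c)+\nabla\phi(c)^{\mathrm T}(x-c).$$
For positive weights, $\sum_p w_p\mathrm D_\phi(p,c)$ is minimized at the weighted centroid $c=\sum_p w_pp/\sum_p w_p$ [6]. In particular, if $c_L$ is the ordinary centroid of $L$, then
$$opt_1(L)=\sum_{p\in L}\phi(p)-|L|\,\phi(c_L).\tag{2.1}$$

**2.2 Nearly polyhedral divergences.** Let $\mathcal L$ be a finite set of affine functions, called *pieces*, and let $\Phi=\max_{\ell\in\mathcal L}\ell$. The *regret* of $\mathcal K\subseteq\mathcal L$ on $P$ is
$$\sum_{p\in P}\min_{\ell\in\mathcal K}\big(\Phi(p)-\ell(p)\big).$$
Let $reg_k(P)$ be the least regret of at most $k$ pieces. For $s>0$, the function
$$\phi_s(x)=\frac1s\Big(\ln\sum_{\ell\in\mathcal L}\exp(s\ell(x))+\|x\|^2\Big)$$
is smooth and strictly convex on $\mathbb R^d$.

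LEMMA 2.1. *The following hold for the divergence generated by $\phi_s$.*

*i) $|opt_k(P)-reg_k(P)|\le |P|\,(\ln|\mathcal L|+\max_{p\in P}\|p\|^2)/s$.*

*ii) For every finite $C$ there are pieces $\ell_c$ with $\ell_c(c)=\Phi(c)$, one for each $c\in C$, whose regret on $P$ is at most $\lim_{s\to\infty}\mathrm{cost}(P,C)$.*

*Proof.* The value $opt_k(P)$ is the minimum, over partitions into at most $k$ parts, of the sum of the expressions (2.1). Since $\sum_{p\in L}\ell(p)=|L|\ell(c_L)$, the value $reg_k(P)$ is the same minimum with $\Phi$ in place of $\phi_s$. Now i) follows from $0\le\phi_s(x)-\Phi(x)\le(\ln|\mathcal L|+\|x\|^2)/s$.

As $s\to\infty$, the gradient $\nabla\phi_s(c)$ tends to the average gradient of the pieces that are maximal at $c$. Hence $\mathrm D_{\phi_s}(p,c)$ tends to the average of $\Phi(p)-\ell(p)$ over these pieces. Assign each $p$ to a center that is best in the limit. Let $\ell_c$ be a maximal piece at $c$ with the least regret on the points assigned to $c$. This proves ii). □

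**2.3 Centers that are good for every divergence.**

DEFINITION 2.1. *For $\alpha\ge1$, an* $\alpha$-centroid *of $L$ is a point $\sum_{p\in L}w_pp/\sum_{p\in L}w_p$ with all $w_p\in[1,\alpha]$.*

LEMMA 2.2. *If $c$ is an $\alpha$-centroid of $L$, then $\mathrm{cost}(L,\{c\})\le\alpha\,opt_1(L)$ for every Bregman divergence whose domain contains $L$. Otherwise the inequality fails for some Bregman divergence on $\mathbb R^d$.*

*Proof.* For an $\alpha$-centroid we have
$$\sum_p\mathrm D_\phi(p,c)\le\sum_pw_p\mathrm D_\phi(p,c)\le\sum_pw_p\mathrm D_\phi(p,c_L)\le\alpha\,opt_1(L).$$

If $c$ is not an $\alpha$-centroid, the compact convex set $\{\sum_pw_p(p-c):w\in[1,\alpha]^L\}$ misses the origin. So some linear functional $u$ is positive on it. Give weight $1$ to the points with $u(p-c)>0$ and weight $\alpha$ to the others. Writing $x_\pm=\max(\pm x,0)$, we find that
$$\sum_p\big(u(p-c)-\eta\big)_+>\alpha\sum_p\big(u(p-c)-\eta\big)_-$$
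holds for $\eta=0$, and hence for some $\eta>0$. Apply Lemma 2.1 to the pieces $0$ and $u(x-c)-\eta$. As $s\to\infty$, the limiting cost of $c$ is at least the left sum, and the limit of $opt_1(L)$ is at most the right sum. □

The first half of the proof uses only nonnegativity and the centroid property. It therefore also covers divergences with infinite values, such as the Kullback-Leibler divergence on the closed simplex.

## 3 Centroid set construction

In this section we define universal centroid sets, give the construction, and then analyze it.

**3.1 Universal centroid sets.**

DEFINITION 3.1. *A set $\Gamma$ is an* $\epsilon$-universal centroid set *for $P$ if it contains a $(1+\epsilon)$-centroid of every nonempty $L\subseteq P$.*

By Lemma 2.2, this says precisely that each $L$ has a center in $\Gamma$ that is $(1+\epsilon)$-approximate for all divergences. In particular, for every divergence and every $k$, some $C\subseteq\Gamma$ with $|C|\le k$ has cost at most $(1+\epsilon)\,opt_k(P)$.

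**3.2 The construction.** Put $r=d+1$, $\hat p=(p,1)\in\mathbb R^r$, and $\hat L=\{\hat p:p\in L\}$. A finite set $V\subseteq\mathbb R^r$ generates the zonotope
$$Z(V)=\Big\{\sum_{v\in V}y_vv:|y_v|\le1\Big\}.$$
We write $V\approx_\lambda V'$ if $Z(V)\subseteq\lambda Z(V')$ and $Z(V')\subseteq\lambda Z(V)$. When two such relations are chained, the factors multiply.

A *frame* is a nonempty linearly independent set. For $w:P\to[1,2n]$, let $\mathcal V(w)$ be the family of frames contained in $\{w(p)\hat p:p\in P\}$. A *random weighting* chooses the values $w(p)\in\{1,2,4,\dots,2^{\lceil\log n\rceil}\}$ independently, with $\Pr[w(p)\ge2^t]=2^{-t}$ for $0\le t\le\lceil\log n\rceil$. Set
$$\lambda_1=128r^2,\quad\lambda_2=4r,\quad\lambda_3=(\lambda_1^2\lambda_2)^2,\quad\lambda=\lambda_1\lambda_3,\quad m=\lceil3\lambda^2/\epsilon\rceil.$$

For a frame $B$, let $\Gamma(B)$ consist of all $c\in\mathrm{conv}(P)$ such that $\hat c$ is a positive multiple of $\sum_{b\in B}g_bb$ for some integer vector $g$ with $\|g\|_\infty=m$. Thus $|\Gamma(B)|\le2r(2m+1)^d$.

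**Algorithm UniversalCentroids$(P,\epsilon)$:**

1. *Draw independent random weightings $w_1,\dots,w_{16n}$.*
2. *Call $V\in\bigcup_j\mathcal V(w_j)$* popular *if, for at least $8n$ indices $j$, some $V'\in\mathcal V(w_j)$ satisfies $V\approx_{\lambda_1^2}V'$.*
3. *Greedily choose a maximal family $\mathcal F$ of popular frames, no two of which are related by $\approx_{\lambda_3}$.*
4. *Return $\Gamma=\bigcup_{B\in\mathcal F}\Gamma(B)$.*

THEOREM 3.1. *For $0<\epsilon\le1$, the algorithm uses $n^{\mathcal O(d)}\epsilon^{-d}$ arithmetic operations and returns a set of size at most*
$$(2d)^{\mathcal O(d)}\,(n/\epsilon)^d\log n.$$
*With probability at least $1-2^{-n}$, this set is an $\epsilon$-universal centroid set for $P$.*

COROLLARY 3.1. *An $\epsilon$-universal centroid set of size $n^{\mathcal O(d)}\epsilon^{-d}$ can be computed deterministically with $n^{\mathcal O(d)}\epsilon^{-d}$ operations.*

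**3.3 Proof of Theorem 3.1.** We show in turn that a frame close to $\hat L$ yields a good center, that a random weighting is likely to contain such a frame, and that each weighting has few essentially different frames.

LEMMA 3.1. *If $B$ is a frame with $B\approx_\lambda\hat L$, then $\Gamma(B)$ contains a $(1+\epsilon)$-centroid of $L$.*

*Proof.* The nonzero vector $\sum_{p\in L}\hat p$ lies in $Z(\hat L)$. So it equals $\sum_by_bb$ with $0<Y:=\|y\|_\infty\le\lambda$. Let $g_b$ be an integer nearest to $my_b/Y$. Then $\|g\|_\infty=m$ and
$$\frac Ym\sum_bg_bb-\sum_{p\in L}\hat p\ \in\ \frac\lambda mZ(B)\ \subseteq\ \frac\epsilon3Z(\hat L).$$
Hence $\frac Ym\sum_bg_bb=\sum_{p\in L}w_p\hat p$ with $|w_p-1|\le\epsilon/3$. The ratio of any two weights is at most $\frac{1+\epsilon/3}{1-\epsilon/3}\le1+\epsilon$. Dividing by the last coordinate gives the required point. □

The next lemma adapts the subspace embedding argument of [24] to bounded weights.

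LEMMA 3.2. *Fix a nonempty $L\subseteq P$. For a random weighting $w$, with probability at least $3/4$ some $V\in\mathcal V(w)$ satisfies $V\approx_{\lambda_1}\hat L$.*

*Proof.* We work in the span of $\hat L$. Let $K=\mathrm{conv}\{\pm w(p)\hat p:p\in L\}$. The support functions of $Z(\hat L)$ and $K$ are the norms
$$N(f)=\sum_{p\in L}|f^{\mathrm T}\hat p|,\qquad M(f)=\max_{p\in L}w(p)|f^{\mathrm T}\hat p|.$$
Note that $\Pr[w(p)\ge x]\le1/x$ for all $x>0$, and $\Pr[w(p)\ge x]\ge1/(2x)$ for $1\le x\le n$.

Let $s_p=\max_{N(f)\le1}|f^{\mathrm T}\hat p|$. Take an Auerbach basis $(f_i)$ for $N$. That is, $N(f_i)=1$, and every $f$ with $N(f)\le1$ has all its coefficients in $[-1,1]$. Then $s_p\le\sum_i|f_i^{\mathrm T}\hat p|$, so $\sum_ps_p\le r$. By the union bound, with probability at least $7/8$ we have $w(p)s_p\le8r$ for all $p$, and so $M\le8rN$.

For the other direction, put $\gamma=64r^2$, fix $f$ with $N(f)=1$, and let $x_p=1/(\gamma|f^{\mathrm T}\hat p|)$. If some $x_p\le1$, then $M(f)\ge1/\gamma$ always holds. Suppose not. The points with $x_p>n$ contribute at most $1/\gamma\le 1/2$ to $N(f)$. Hence
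$$\Pr[M(f)<1/\gamma]\le\exp\Big(-\sum_{p:\,x_p\le n}\frac1{2x_p}\Big)\le\exp(-16r^2).$$
The unit sphere of $N$ has a $\frac1{16r\gamma}$-net with at most $(3072r^3)^r$ points. Since $(3072r^3)^r\exp(-16r^2)\le1/8$, with probability at least $7/8$ we have $M\ge1/\gamma$ on the whole net.

When both events occur, $M\ge\frac1\gamma-\frac{8r}{16r\gamma}=\frac1{2\gamma}$ on the unit sphere. Therefore
$$\tfrac1{128r^2}Z(\hat L)\subseteq K\subseteq8rZ(\hat L).$$
Among the vectors $w(p)\hat p$, $p\in L$, choose a basis $V$ of largest volume. By Cramer's rule, all these vectors have coefficients in $[-1,1]$ with respect to $V$. Thus $K\subseteq Z(V)\subseteq rK$, and the lemma follows. □

To count frames we need a fact about points on a line. Its proof is in Appendix A.1.

LEMMA 3.3. *Let $J\ge1$ be an integer, and let $Q\subseteq\mathbb R$ and $R\subseteq\mathbb R\times[2^{-J},2]$ be finite. There is a list of at most $|R|+(2J+10)|Q|$ pairs $(s,\rho)$ with $\rho>0$ such that the following holds. For all $q\in Q$ and $(x,\kappa)\in R$ with $x\ne q$, some listed pair satisfies*
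$$\tfrac12\kappa|x-q|\le\rho\le\kappa|x-q|\qquad\text{and}\qquad|s-q|\le\rho.$$

The following lemma is the main step.

LEMMA 3.4. *For every $w:P\to[1,2n]$ there is a family $\mathcal B(w)$ of $\mathcal O(3^dn^d\log n)$ frames such that every $V\in\mathcal V(w)$ satisfies $V\approx_{\lambda_2}B$ for some $B\in\mathcal B(w)$.*

*Proof.* At most $n^d$ frames in $\mathcal V(w)$ have fewer than $r$ vectors, and we include them all. It remains to treat bases of $\mathbb R^r$. Let $W=\{w(p)\hat p:p\in P\}$, $J=\lceil\log(2dn)\rceil$, and $e=(1,0,\dots,0)\in\mathbb R^r$. The last coordinate of $e$ is zero.

*The family.* Consider any $F\subseteq W$ of size $d-1$ such that $F\cup\{e\}$ is linearly independent. Fix a vector $u$ that completes $F\cup\{e\}$ to a basis. Each $v\in W$ outside the span of $F\cup\{e\}$ has a unique representation
$$v=a(v)\Big(u+\sigma(v)e+\sum_{f\in F}\tau_f(v)f\Big),\qquad a(v)\ne0.$$
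A *bucket* is a pair $(A,z)$, where $A$ is an integer power of two and $z\in A^{-1}\mathbb Z^F$. We call such a vector $v$

- a *resident* of $(A,z)$ if $1\le|a(v)|/A<2$ and $\tau(v)\in z+[0,1/A)^F$;
- a *guest* of $(A,z)$ if $2^{-J}\le|a(v)|/A\le2$ and $\tau(v)\in z+[-1/A,2/A)^F$.

Each $v$ is a resident of one bucket and a guest of at most $(J+2)3^{d-1}$ buckets.

For each bucket that has a resident, apply Lemma 3.3 with
$$Q=\{\sigma(v):v\text{ resident}\},\qquad R=\{(\sigma(v),|a(v)|/A):v\text{ guest}\}.$$
For each listed pair $(s,\rho)$, add to $\mathcal B(w)$ the frame $F\cup\{x,y\}$, where
$$x=A\Big(u+se+\sum_fz_ff\Big),\qquad y=A\rho\,e.$$
This gives $\mathcal O(3^dJn)$ frames for each of at most $n^{d-1}$ sets $F$, as required.

*Choice of $F$.* Let $V\subseteq W$ be a basis, and expand $e$ in it. Let $v$ and $v'$ be the vectors whose coefficients are largest and second largest in absolute value, and put $F=V\setminus\{v,v'\}$. Thus
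$$e=\xi v+\xi'v'+\sum_{f\in F}\xi_ff,\qquad|\xi|\ge|\xi'|\ge|\xi_f|.\tag{3.1}$$
Since $\xi\ne0$, the set $F\cup\{e\}$ is independent. The last coordinate of (3.1) gives $|\xi|\le2dn|\xi'|$, because all weights lie in $[1,2n]$. In particular $\xi'\neq0$. If one of $v,v'$ were in the span of $F\cup\{e\}$, then by (3.1) both would be, which is impossible for a basis.

Comparing the $u$-coordinates in (3.1) gives $\theta:=\xi a(v)=-\xi'a(v')$. The other coordinates then give
$$\theta\big(\sigma(v)-\sigma(v')\big)=1,\qquad\theta\big(\tau_f(v)-\tau_f(v')\big)=-\xi_f.$$
Consequently,
$$2^{-J}\le\frac{|a(v)|}{|a(v')|}\le1,\qquad|\tau_f(v)-\tau_f(v')|\le\frac1{|a(v')|},\qquad|a(v)|\,|\sigma(v)-\sigma(v')|=\frac1{|\xi|}.$$
By the first two relations, $v$ is a guest of the bucket $(A,z)$ in which $v'$ resides. By the third relation and Lemma 3.3, this bucket lists a pair $(s,\rho)$ with
$$\frac1{2|\xi|}\le A\rho\le\frac1{|\xi|},\qquad|s-\sigma(v')|\le\rho.\tag{3.2}$$
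Let $B=F\cup\{x,y\}$ be the corresponding frame.

*Comparison of $V$ and $B$.* By (3.1) and (3.2), all coefficients of $y$ in the basis $V$ have absolute value at most $1$. Moreover,
$$x=\frac A{a(v')}\,v'+\frac{s-\sigma(v')}\rho\,y+\sum_fA\big(z_f-\tau_f(v')\big)f,\tag{3.3}$$
and every multiplier here has absolute value at most $1$. So the coefficients of $x$ in $V$ are bounded by $2$.

Conversely, solving (3.3) for $v'$ and using $|a(v')|<2A$ bounds the coefficients of $v'$ in $B$ by $2$. Finally,
$$v=\frac e\xi-\frac{\xi'}\xi v'-\sum_f\frac{\xi_f}\xi f,$$
and by (3.2) the vector $e/\xi$ is $y$ times a factor of absolute value at most $2$. So the coefficients of $v$ in $B$ are bounded by $4$. Each basis has $r$ vectors, and hence $V\approx_{4r}B$. □

We now prove the theorem. For each member $V$ of $\mathcal F$ there are at least $8n$ indices $j$ such that $V\approx_{\lambda_1^2\lambda_2}B$ for some $B\in\mathcal B(w_j)$. No $B$ is related in this way to two members of $\mathcal F$, since they would then be related by $\approx_{\lambda_3}$. Hence
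$$8n\,|\mathcal F|\le\sum_{j=1}^{16n}|\mathcal B(w_j)|,$$
and $|\mathcal F|=\mathcal O(3^dn^d\log n)$. Multiplying by $2r(2m+1)^d$ gives the size bound.

Next fix $L$. By Lemma 3.2 and Hoeffding's inequality, except with probability $\exp(-2n)$ at least $8n$ of the families $\mathcal V(w_j)$ contain a frame $V\approx_{\lambda_1}\hat L$. With probability at least $1-2^{-n}$ this holds for all $L$ at once. Every such $V$ is then popular. By maximality, some $B\in\mathcal F$ has $B\approx_{\lambda_3}V$, so $B\approx_\lambda\hat L$ and Lemma 3.1 applies.

The algorithm handles $n^{\mathcal O(d)}$ frames. To compare two frames, it checks that their spans agree and computes the absolute row sums of the two change-of-basis matrices. This gives the time bound and proves Theorem 3.1. □

For Corollary 3.1, let $\mathcal F$ instead consist of the frames of all possible weightings. There are at most $(n\lceil\log n\rceil+n)^{d+1}$ of them, and Lemmas 3.2 and 3.1 give correctness.

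## 4 Lower bounds

In this section $d$ is fixed, $n$ is sufficiently large, and $m=\lfloor n/(2d)\rfloor$. Hidden constants depend only on $d$.

**4.1 Optimality of the size bound.**

THEOREM 4.1. *For $n^{-1/2}\le\epsilon\le1/8$ there is a set of $n$ points in $\mathbb R^d$ for which every $\epsilon$-universal centroid set has size $\Omega((n/\epsilon)^d\log n)$.*

*Proof.* For $0\le a<m$, take the points $2^ae_i$ for $i<d$ and the point $(4n)^ae_d$. Put the remaining points, at least $n/2$ of them, at the origin for now.

Let $b=\lfloor\log\frac1{4\epsilon}\rfloor$, and let $S$ be the set of numbers $u2^t$ with integers $2^{b-1}\le u<2^b$ and $0\le t\le m-b$. Distinct members of $S$ differ by a factor of at least $1+2^{-b}\ge1+4\epsilon$. We have $|S|=\Omega(n/\epsilon)$. Since $2^b\le\sqrt n$, the set $S'=S\cap[\sqrt n,n/2]$ has size $\Omega(\epsilon^{-1}\log n)$.

Choose $s_1,\dots,s_{d-1}\in S$, $0\le a<m$, and $N\in S'$. Each $s_i$ has at most $b$ binary ones, and $db\le N\le n/2$. So some subset with exactly $N$ points has centroid
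$$\big(s_1,\dots,s_{d-1},(4n)^a\big)/N.$$
Any two of these centroids differ in some coordinate by a factor of at least $1+4\epsilon>(1+\epsilon)^2$. If the pairs $(a,N)$ differ, this is the last coordinate, and otherwise it is one of the others. The strict inequality survives when the copies of the origin are moved to distinct nearby points with nonnegative coordinates.

As all coordinates are nonnegative, a $(1+\epsilon)$-centroid of a subset agrees with its centroid within a factor $1+\epsilon$ in every coordinate. So no point serves two of our $\Omega((n/\epsilon)^d\log n)$ subsets. □

**4.2 Weaker requirements.** Definition 3.1 demands high accuracy, all subsets, and all divergences. Relaxing these demands in either of the following ways does not improve the dependence on $n$.

THEOREM 4.2. *Let $\alpha\ge1$ and $3\le k\le n/2$. For each of the following requirements there is a set $P$ of $n$ points such that every $\Gamma$ meeting it has size $\Omega(n^d\log n/\log(2\alpha))$.*

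*i) For the single generator $\phi(x)=-(x_1\cdots x_d)^{1/(d+1)}$ on $(0,\infty)^d$, the set $\Gamma$ contains an $\alpha$-approximate 1-median of every nonempty subset of $P$.*

*ii) For every Bregman divergence on $\mathbb R^d$, some $C\subseteq\Gamma$ with $|C|\le k$ has $\mathrm{cost}(P,C)\le\alpha\,opt_k(P)$.*

*Proof.* Put $B=2((d+1)\alpha)^{d+1}$, $\Lambda=\lceil3B^2\rceil$, and $M=\Lambda n$. Let $P_k$ consist of

- the points $M^be_i$ for $1\le b\le m$ and $1\le i\le d$,
- the points $-te_1$ for $1\le t\le k-3$, and
- enough points $M^be_1$ with $b>m$ to reach size $n$.

For an integer vector $a\in(m/2,m)^d$ and a power $j$ of $\Lambda$ with $1\le j\le m/2$, let
$$L=\{M^be_i:\ 1\le i\le d,\ a_i-j<b\le a_i\},\qquad N=|L|=dj.$$
The centroid $z$ of $L$ satisfies $1\le M^{a_i}/N\le z_i\le2M^{a_i}/N$. Centroids belonging to different pairs $(a,j)$ differ in some coordinate by a factor of at least $\Lambda/2>B^2$. Hence the boxes $\prod_i[z_i/B,Bz_i]$ are pairwise disjoint. There are $\Omega(n^d\log n/\log(2\alpha))$ boxes, and we show that $\Gamma$ meets each one.

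*Case i).* Let $P$ be $P_3$ translated by the all-ones vector $\mathbf 1$, and put $G=-\phi\ge0$. Let $c$ be an $\alpha$-approximate 1-median of $L+\mathbf1$. Set $y_0=1$ and $y_i=(z_i+1)/c_i$, and let $\chi$ be the ratio of the arithmetic to the geometric mean of $y_0,\dots,y_d$. Evaluating the tangent at $c$ gives
$$\mathrm{cost}(L+\mathbf1,\{c\})=\chi\,N\,G(z+\mathbf1)-\sum_{p\in L}G(p+\mathbf1).$$
The optimum is the same expression with $\chi=1$. As the subtracted sum is nonnegative, we get $\chi\le\alpha$. On the other hand,
$$\chi\ge\frac1{d+1}\Big(\frac{\max_iy_i}{\min_iy_i}\Big)^{1/(d+1)}.$$
Thus all $y_i$ lie in $[2/B,B/2]$. Since $z_i\le z_i+1\le2z_i$, the point $c$ lies in the box.

*Case ii).* Let $P=P_k$, and suppose that a finite $\Gamma$ misses the box of $L$. Split $P\setminus L$ into $k-1$ nonempty groups. The group $Q_1$ contains the points $M^be_i$ with $b>a_i$, the group $Q_2$ contains those with $b\le a_i-j$, and $Q_{2+t}=\{-te_1\}$. Define the affine functions
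$$f_1=\sum_i\frac{x_i}{M^{a_i}}-\frac32,\qquad f_2=\frac12-\sum_i\frac{x_i}{M^{a_i-j+1}},\qquad f_{2+t}=f_2+\sum_{u=1}^t\Big(\frac12-u-x_1\Big).$$
All of them are negative on $L$. On each group $Q_t$, the function $f_t$ is positive and strictly larger than the others.

Let $y_0(x)=1$ and $y_i(x)=x_i/z_i$. For a large $T$, take the pieces
$$g=-\sum_{i=0}^dy_i,\qquad-By_0,\dots,-By_d,\qquad Tf_1,\dots,Tf_{k-1}.$$
We call the last $k-1$ pieces *steep*.

Suppose $g$ is maximal at some point. Then $S=\sum_iy_i$ satisfies $S\le By_i$ there for all $i$. Summing over $i$ gives $S\ge0$, so all $y_i\ge0$. Since $y_0=1$ we get $1\le S\le B$, and hence $1/B\le y_i\le B$. The point therefore lies in the box. So $g$ is not maximal at any point of $\Gamma$.

For large $T$, we have $\Phi=Tf_t$ on $Q_t$, while on $L$ the function $\Phi$ is nonpositive and independent of $T$. Put $E=-\sum_{p\in L}\Phi(p)\ge0$, and note that $\sum_{p\in L}y_i(p)=N$ for each $i$. The steep pieces together with $g$ have regret $N(d+1)-E$.

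Now consider at most $k$ pieces other than $g$. If they omit a steep piece or are all steep, their regret tends to infinity with $T$. Otherwise they are the steep pieces and one piece $-By_i$, and their regret is $NB-E$. In all cases, for large $T$, the regret exceeds $\alpha(N(d+1)-E)$. Since $\Gamma$ has finitely many subsets, Lemma 2.1 shows that ii) fails for $\phi_s$ when $s$ is large. □

## 5 Application to Bregman k-median clustering

A candidate set of polynomial size lets us run discrete local search with an arbitrary divergence. In this section $d=2$ and $0<\epsilon\le1$. Arithmetic operations and evaluations of $\mathrm D_\phi$ take unit time.

If $(1+\epsilon)k\ge n$, we return $P$. If $k<4/\epsilon$, we try all sets of at most $k$ points from the set $\Gamma_P$ of [1], which is exact and takes time $n^{\mathcal O(1/\epsilon^2)}$. In the remaining case put $k'=\lfloor(1+\epsilon)k\rfloor-1$, so that $k+\epsilon k/2\le k'\le2k$.

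An initial solution may be arbitrarily bad, so we work with the truncated cost
$$\mathrm{cost}_U(C)=\sum_{p\in P}\min\Big\{U,\min_{c\in C}\mathrm D_\phi(p,c)\Big\}.$$
The swap size $b=\mathcal O(1/\epsilon^4)$ is fixed in Lemma 5.1 below.

**Algorithm PlanarCluster$(P,k,\epsilon)$:**

1. *Compute a $\frac1{3n}$-universal centroid set $\Gamma$ by Corollary 3.1. It contains $P$, because it serves all singletons.*
2. *For each positive value $U=2n\,\mathrm D_\phi(p,c)$ with $p\in P$ and $c\in\Gamma$, start from any $k'$ points of $\Gamma$. Repeat $\lceil3k\ln(6n^3)\rceil$ times: move to the $k'$-subset of $\Gamma$ of least $\mathrm{cost}_U$ that can be reached by exchanging at most $b$ points.*
3. *Take the result of least true cost, and add as a center a point of $P$ that contributes most to this cost.*

THEOREM 5.1. *For every Bregman divergence on a convex subset of $\mathbb R^2$, a set $C$ with*
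$$|C|\le(1+\epsilon)k\qquad\text{and}\qquad\mathrm{cost}(P,C)\le opt_k(P)$$
*can be computed deterministically in time $n^{\mathcal O(1/\epsilon^4)}$.*

We use Frederickson's theorem [14] in the following form (see also [10, Theorem 1]). For every $q$, the vertices of an $N$-vertex planar graph can be partitioned into $X,V_1,V_2,\dots$ such that the outside neighborhood $\partial V_i$ of each $V_i$ lies in $X$, each $V_i\cup\partial V_i$ has at most $q$ vertices, and $|X|+\sum_i|\partial V_i|=\mathcal O(N/\sqrt q)$.

LEMMA 5.1. *There is $b=\mathcal O(1/\epsilon^4)$ with the following property. Let $|A|=k'$, $|O|=k$, and $\Delta=\mathrm{cost}_U(A)-\mathrm{cost}_U(O)>0$. Then one can decrease $\mathrm{cost}_U(A)$ by at least $\Delta/(3k)$ by removing at most $b$ centers and adding at most as many centers from $O$.*

*Proof.* Call $(p,t)\in P\times[0,U)$ a *demand*, and say that $c$ *covers* it if $\mathrm D_\phi(p,c)\le t$. Then $\mathrm{cost}_U(C)$ is the measure of the demands not covered by $C$.

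*A planar graph.* Let $Y$ be the symmetric difference of $A$ and $O$, so $|Y|\le3k$. As in [21], regard the tangents $h_c$, $c\in Y$, as points in the three-dimensional space of affine functions. By strict convexity, evaluation at $c$ is maximized among them by $h_c$ alone. They are therefore the vertices of a polytope of dimension at most three. Its edges define a planar graph on $Y$.

The centers covering $(p,t)$ are those in the halfspace $\{h:h(p)\ge\phi(p)-t\}$. They induce a connected subgraph. Indeed, every vertex has a monotone edge path to the face maximizing $h(p)$, and the graph of that face is connected.

*Elementary swaps.* Apply Frederickson's theorem with $q=\Theta(1/\epsilon^2)$ so large that $|X|+\sum_i|\partial V_i|\le\epsilon k/2$. For each nonempty $V_i$, define a swap that removes $A_i=A\cap V_i$ and adds $O_i=O\cap(V_i\cup\partial V_i)$. For each $o\in O\cap X$, define a further swap with $A_i=\emptyset$ and $O_i=\{o\}$. There are at most $3k$ swaps. Their size changes $|O_i|-|A_i|$ lie in $[-q,q]$ and sum to at most
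$$|O|-|A|+|X|+\sum_i|\partial V_i|\le0.$$

Let $\mathrm{loss}_i$ be the measure of the demands covered by $A_i$ but not by $O\cup(A\setminus A_i)$. Assign each demand covered by $O$ but not by $A$ to one swap whose set $O_i$ covers it, and let $\mathrm{gain}_i$ be the measure assigned to swap $i$. The sets $A_i$ are disjoint, so
$$\sum_i(\mathrm{gain}_i-\mathrm{loss}_i)\ge\Delta.$$

We claim that performing any set $S$ of swaps together decreases the cost by at least $\sum_{i\in S}(\mathrm{gain}_i-\mathrm{loss}_i)$. Consider a demand that becomes uncovered. All centers of $A$ covering it lie in $\bigcup_{i\in S}A_i$. If $O$ covered it, connectivity would give a covering center of $O$ adjacent to some $A_i$ with $i\in S$. That center lies in $O_i$ and has been added, a contradiction. So the covering centers form a connected subset of $\bigcup_{i\in S}A_i$. They lie in a single $A_i$, and the demand is counted in $\mathrm{loss}_i$. This proves the claim.

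*Grouping.* We partition the swaps into groups of at most $2q$, each with nonpositive total size change. Add dummy changes $+1$ until the total is zero, and make each zero change a group of its own. Order the rest by taking a positive term whenever the partial sum is nonpositive, and a negative term otherwise. All partial sums lie in $(-q,q]$. Hence some nonempty block of at most $2q$ consecutive terms sums to zero. Remove it, repeat, and finally discard the dummies.

At most $3k$ groups remain, so one of them decreases the cost by at least $\Delta/(3k)$. It removes at most $b=2q^2$ centers. □

*Proof of Theorem 5.1.* Let $O$ be a best $k$-subset of $\Gamma$ and let $V=\mathrm{cost}(P,O)$. Then $0<V\le(1+\frac1{3n})\,opt_k(P)$. Consider the run in which $U$ is $2n$ times the largest term of $V$, so that $2V\le U\le2nV$.

The initial truncated cost is at most $nU\le2n^2V$. By Lemma 5.1, after padding to $k'$ centers if necessary, each round multiplies any positive excess over $\mathrm{cost}_U(O)=V$ by at most $1-\frac1{3k}$. The run therefore ends with a set $A$ satisfying
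$$\mathrm{cost}_U(A)\le\Big(1+\frac1{3n}\Big)V<U.$$
So no term is truncated, and $\mathrm{cost}(P,A)\le(1+\frac1{3n})^2opt_k(P)\le(1+\frac1n)\,opt_k(P)$.

The center added in step 3 removes at least a $1/n$ fraction of the cost, which brings it to at most $opt_k(P)$. Since $|\Gamma|=n^{\mathcal O(1)}$, the running time is $n^{\mathcal O(b)}$. □

The next theorem, proved in Appendix A.2, shows that both restrictions in Theorem 5.1 are needed. Here the divergence is part of the input. It is a function $\phi_s$ as in Section 2.2, given by rational pieces and an integer $s$.

THEOREM 5.2. *For every constant $\alpha>1$, it is NP-hard to distinguish*

*i) $opt_k(P)\le1$ from $opt_k(P)\ge\alpha$ when $d=2$;*

*ii) $opt_k(P)\le1$ from $opt_{\lfloor1.36k\rfloor}(P)\ge\alpha$ when $d=3$.*

## 6 Conclusion

In fixed dimension, $\Theta((n/\epsilon)^d\log n)$ candidates are necessary and sufficient to approximate the center of every subset under every Bregman divergence. In the plane, this leads to a bicriteria scheme that needs no assumption on the divergence.

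Our construction takes more time than the size of its output, and we do not know whether $\mathcal O((n/\epsilon)^d\log n)$ time is possible. We have not optimized the factor depending on $d$. It would also be interesting to characterize the individual divergences that admit centroid sets of near-linear size. By [19] the squared Euclidean distance does, while for $d\ge2$ the divergence of Theorem 4.2 i) does not.

## A Appendix

**A.1 Proof of Lemma 3.3.** We may assume $Q\neq\emptyset$. For an integer power of two $\rho$, call $q\in Q$ *$\rho$-crowded* if some $q'\in Q$ satisfies $\rho/4<|q-q'|\le2^{J+2}\rho$. We list two kinds of pairs.

1. For each $\rho$, choose a maximal set of $\rho$-crowded points with pairwise distances greater than $\rho$. List $(s,\rho)$ for each chosen point $s$.
2. For each $(x,\kappa)\in R$, let $q^*$ be a point of $Q$ nearest to $x$. List $(q^*,\kappa|x-q^*|)$ if $q^*\ne x$.

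Given $q$ and $(x,\kappa)$, put $\Delta=|x-q|$ and let $\rho$ be the power of two in $(\kappa\Delta/2,\kappa\Delta]$. If $q$ is $\rho$-crowded, a pair of the first kind works. Otherwise, note that
$$|q^*-q|\le2\Delta<4\rho/\kappa\le2^{J+2}\rho.$$
Since $q$ is not $\rho$-crowded, this forces $|q^*-q|\le\rho/4\le\kappa\Delta/4\le\Delta/2$. Hence $\Delta/2\le|x-q^*|\le\Delta$ and $|q^*-q|\le\kappa|x-q^*|$. So the pair of the second kind works.

It remains to count the pairs of the first kind. Fix $\rho$, and from each chosen point $s$ draw a segment of length $\rho/4$ towards its witness $q'$. These segments are disjoint. Call the interval between two consecutive points of $Q$ a *gap*. Every point of a segment lies in a gap between $s$ and $q'$, whose length is thus at most $2^{J+2}\rho$. It also lies within $\rho/4$ of an endpoint of that gap. Comparing lengths, the number of chosen points is at most
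$$\frac4\rho\sum_{g\le2^{J+2}\rho}\min\{g,\rho/2\}=\sum_{g\le2^{J+2}\rho}\min\{4g/\rho,2\},$$
where $g$ runs over the lengths of the gaps.

Now sum over $\rho$ for one fixed gap. The $J+3$ powers of two in $[g/2^{J+2},2g)$ contribute $2$ each. The powers $\rho\ge2g$ contribute at most $4$ in total. There are fewer than $|Q|$ gaps, so there are at most $(2J+10)|Q|$ pairs of the first kind. □

**A.2 Proof of Theorem 5.2.** We reduce from vertex cover. For a graph, we construct a piece $\ell_v$ for each vertex and a point $p_e$ for each edge such that
$$\Phi(p_e)-\ell_v(p_e)=0\ \text{ if }v\in e,\qquad\Phi(p_e)-\ell_v(p_e)\ge1\ \text{ otherwise.}\tag{A.1}$$
We then multiply all pieces by $\lceil\alpha\rceil+1$ and choose $s$ so that the error in Lemma 2.1 i) is at most $1$. For every $j$, it follows that $opt_j(P)\le1$ if the graph has a vertex cover of size at most $j$, and $opt_j(P)\ge\alpha$ if it has none.

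*Case $d=3$.* We use the classical neighborliness of the moment curve; compare the hardness of covering by halfspaces in $\mathbb R^4$ [4]. Number the vertices $1,2,\dots$ and set
$$\ell_t(x)=-(t^4+x_3t^3+x_2t^2+x_1t).$$
For $e=\{u,v\}$, let $p_e$ list the coefficients of $t,t^2,t^3$ in $(t-u)^2(t-v)^2$. Then $\ell_t(p_e)=u^2v^2-(t-u)^2(t-v)^2$, which gives (A.1). By [13], it is NP-hard to distinguish graphs with a vertex cover of size $k$ from graphs with none of size at most $1.36k$.

*Case $d=2$.* Vertex cover is NP-hard for planar graphs of maximum degree three [16]. Such a graph can be drawn in polynomial time in a grid of polynomial size, with internally disjoint grid paths as edges [23]. Scale the drawing by $4$, so that all paths have even length.

In each path, pick one scaled grid edge. Up to translation and an exchange of the coordinates, it runs from $(0,0)$ to $(4,0)$. Replace its step from $(1,0)$ to $(2,0)$ by a detour through $(2,1)$. The paths remain internally disjoint and now have odd length. Subdividing an edge by $2j$ vertices increases the minimum size of a vertex cover by exactly $j$. So vertex cover is NP-hard for subgraphs of the lattice $\mathbb Z^2$ with edge directions $(1,0)$, $(0,1)$ and $(1,1)$.

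Under the quadratic form $Q(x)=x_1^2-x_1x_2+x_2^2$, this is the equilateral triangular lattice with unit sides. Let $p_e$ be the midpoint of $e$. Then $Q(p_e-v)$ equals $1/4$ at the endpoints of $e$ and is at least $3/4$ at every other lattice point. Hence the affine functions $\ell_v(x)=2\big(Q(x)-Q(x-v)\big)$ satisfy (A.1). □
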